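# The Exact Error Exponent of Majority Voting for Multi-Class Classification Under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majority voting function (MVF) fuses the reports of $M$ voters by selecting the class that is reported most often. Aeeneh, Zlatanov, and Yu showed that its error rate in multi-class classification decays exponentially in $M$. Their independence hypothesis is written for pairs of voters, whereas their proofs use mutual independence. In this paper, we determine how far mutual independence can be weakened. We assume only that every $\tau M$ voters are independent, and we find the exact worst-case error exponent for every $\tau\in(0,1]$ and every number of classes. The lower bound on the error rate comes from an explicit joint distribution of the votes, built from Blaschke products. A converse shows that this construction is optimal, up to a subexponential factor, for every event determined by the vote counts.

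We begin with identically distributed voters. Under pairwise independence, the worst-case error rate is of order $1/M$. The exponent of mutually independent voters is recovered at a critical value of $\tau$, which we characterize in general and evaluate in closed form for two symmetric classes. We then treat non-identically distributed voters. Finally, we find the best exponent of any fusion rule. In the homogeneous Dawid–Skene model the MVF attains it for every $\tau$, so no truth discovery algorithm can improve on it.

**Index Terms:** Majority voting, multi-class classification, limited independence, error exponent, large deviations, truth discovery.

## I. Introduction

Majority voting turns many unreliable opinions about a data point into one decision. In its plurality form, which we call the MVF, it outputs the class with the largest number of votes. It is a standard decision fusion technique (DFT) in ensemble learning, crowd-sourcing, sensor networks, and blockchain data feeds. Most guarantees on its accuracy assume that the voters are independent given the true class. A system designer can test this assumption on small sets of voters, but hardly on all of them jointly.

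Aeeneh, Zlatanov, and Yu [1], following Li and Yu [2], bounded the error rate of the MVF for $K$ classes. Let $p_{l|k}$ be the probability that a voter reports class $l$ when the true class is $k$, and suppose that $p_{k|k}>p_{l|k}$ for all $l\ne k$. The authors of [1] obtain the bound $e^{-M\Delta+o(M)}$, where

$$\Delta=\min_{k\ne l}\left(\sqrt{p_{k|k}}-\sqrt{p_{l|k}}\right)^2. \tag{1}$$

For mutually independent voters, the room for improvement is understood. Chernoff's theorem [3] gives the exact exponent $-\ln(1-\Delta)$, and large deviation rates for voting are studied in [4], [5]. The hypothesis is less well understood. Sections II–IV of [1] state independence as a factorization for each *pair* of voters, while the proofs use the multinomial distribution of the counts. We therefore ask what error rate can be guaranteed when every $d$ voters are independent, for $d$ between $2$ and $M$.

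Upper bounds under $d$-wise independence are classical. Schmidt, Siegel, and Srinivasan [6] and Bellare and Rompel [7] derive tail bounds from moments. Benjamini, Gurel-Gurevich, and Peled [8] use squares of low-degree polynomials, and related estimates are known for codes and designs [9].

Matching constructions are scarcer, and they concern binary variables. Boros and Prékopa [10] give exact answers for very small $d$. Peled, Yadin, and Yehudayoff [11] study the event that all bits equal one. Their bounds match to leading order for $d=o(M)$, but differ exponentially when $d$ is proportional to $M$. The authors of [12] evaluate the same probability exactly when the bias is close to $0$ or $1$. For tails of unbiased bits, Bun and Steinke [13] match the upper bounds up to a constant factor in the exponent. Derksen, Ivanov, Lee, and Viola [14] match them up to a factor $2^{O(d)}$, with $d\le(M/9)^{1/3}$ for large deviations. None of these results gives the error exponent of the MVF, even for two classes.

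Our contributions are the following.

- We construct $d$-wise independent votes with arbitrary marginals (Lemma 1). We prove that the construction maximizes the probability of every event determined by the counts, up to a factor $e^{O(\sqrt{M\ln M})}$ (Lemma 2 and Corollary 1). This is a Sanov theorem for limited independence.
- We obtain the exact worst-case error exponent of the MVF for $d=\lceil\tau M\rceil$ (Theorem 1) and the amount of independence at which it saturates (Theorem 2). We also show that exponential decay is impossible for $d=o(M)$ (Theorem 3).
- We extend the exact exponent to non-identically distributed voters (Theorem 4 in Section IV).
- We determine the optimal exponent over all DFTs, including truth discovery algorithms (Theorem 5 in Section V), and we evaluate our results on examples (Section VI).

The proof of Lemma 2 combines two known kinds of test function: indicators of unanimity, as in [6], and squares, as in [8]. Complex analysis has been applied to low-degree functions before, for example in [15]. To our knowledge, the construction in Lemma 1 and its optimality are new.

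*Notation:* We write $[K]=\{1,\dots,K\}$ and use bold symbols for vectors. For vectors $\boldsymbol\rho$ and $\mathbf b$, we put $\boldsymbol\rho^{\mathbf b}=\prod_i\rho_i^{b_i}$. Expectation is denoted by $\mathbb E$ and the indicator function by $\mathbf 1(\cdot)$. We use the conventions $0^0=1$ and $0\ln(0/x)=0$.

## II. System Model

We use the model of [1], apart from the independence assumption. The true class $X$ is uniform on $[K]$, and the votes are $\mathbf Y=(Y_1,\dots,Y_M)\in[K]^M$. Let $V_i$ be the number of votes for class $i$. The MVF outputs a class $\hat X$ that maximizes $V_i$, with ties broken uniformly at random. The error rate is $P_e=\Pr(\hat X\ne X)$.

The voters form groups $\mathcal G_1,\dots,\mathcal G_T$ with fixed rational proportions $r_t>0$, and $M$ runs over the values for which every $r_tM$ is an integer. Given $X=k$, a voter in $\mathcal G_t$ has distribution $\mathbf q^{(t)}_k=(q^{(t)}_{l|k})_{l\in[K]}$. When $T=1$, we write $\mathbf p_k=(p_{l|k})_{l\in[K]}$ instead. All these probabilities are fixed and positive, and $p_{\min}$ denotes the smallest of them. The array $\mathbf V=(V_i^{(t)})$ records the number of votes for each class in each group.

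Let $\mu_k$ be the joint distribution of $\mathbf Y$ given $X=k$. For $1\le d\le M$, the voters are *$d$-wise independent* if any $d$ votes are mutually independent under each $\mu_k$. We study

$$P_e^*(M,d)=\max P_e ,$$

where the maximum is over all $d$-wise independent $\mu_1,\dots,\mu_K$ with the prescribed marginals.

Let $Q_{k,l}$ be the largest value of $\mu_k(V_l\ge V_k)$ over these distributions. Given $X=k$, an error implies that $V_l\ge V_k$ for some $l\neq k$. Conversely, on that event the MVF errs with probability at least $1/2$. Hence,

$$\frac1{2K}\max_{k\ne l}Q_{k,l}\;\le\; P_e^*(M,d)\;\le\; K\max_{k\ne l}Q_{k,l}. \tag{2}$$

## III. The Worst-Case Error Rate Of The Majority Voting Function For Identically Distributed Voters

The theorems of this section assume that $T=1$ and that $p_{k|k}>p_{l|k}$ for all $l\ne k$. The two lemmas and their corollary do not use these assumptions, and we apply them again in later sections.

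### A. The Exact Error Exponent

We first define a family of auxiliary vectors. For $0<s<1$, let

$$h_s(a)=\frac{1+a/s}{1+sa}=\frac1{s^2}-\frac{1-s^2}{s^2(1+sa)},\qquad -s\le a\le1. \tag{3}$$

This function is increasing and concave, with $h_s(-s)=0$, $h_s(0)=1$, and $h_s(1)=1/s$. The set of *$s$-tilts* of a positive probability vector $\mathbf p$ is

$$\mathcal T_s(\mathbf p)=\Big\{\big(p_ih_s(a_i)\big)_{i\in[K]}\;:\;\mathbf a\in[-s,1]^K,\ \sum_ip_ia_i=0\Big\}. \tag{4}$$

It contains $\mathbf p$. Every tilt has positive total mass, and this mass is at most $1$ by Jensen's inequality.

Our first lemma shows that $d$-wise independent voters can imitate independent tilted voters at a cost of $s^d$.

**Lemma 1.** *Let $\mathbf p^{(1)},\dots,\mathbf p^{(M)}$ be positive probability vectors, let $0<s<1$, and let $\mathbf w^{(m)}\in\mathcal T_s(\mathbf p^{(m)})$. For every $1\le d\le M$, there is a $d$-wise independent distribution $\mu$ with marginals $\mathbf p^{(m)}$ such that*

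$$\mu(\mathbf y)\ge s^d\prod_{m=1}^Mw^{(m)}_{y_m}\qquad\text{for all }\mathbf y\in[K]^M. \tag{5}$$

*Proof:* See Appendix A. ∎

The second lemma is a converse. Fix the true class $k$. Given tilts $\mathbf w^{(t)}\in\mathcal T_s(\mathbf q_k^{(t)})$ with a common $s$, let $W$ be the product measure on $[K]^M$ in which every voter of $\mathcal G_t$ has weights $\mathbf w^{(t)}$. We write $\sup_{s,W}$ for the supremum over $s\in(0,1)$ and all such tilts.

**Lemma 2.** *There is a constant $C=C(K,T,p_{\min})$ such that, for all $M\ge2$ and $1\le d\le M$, every $d$-wise independent $\mu_k$, and every value $\mathbf v$ of $\mathbf V$,*

$$\mu_k(\mathbf V=\mathbf v)\le e^{C\sqrt{M\ln M}}\,\sup_{s,W}s^d\,W(\mathbf V=\mathbf v). \tag{6}$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *For every event $\mathcal E$ determined by $\mathbf V$,*

$$\sup_{s,W}s^dW(\mathcal E)\;\le\;\max_{\mu_k}\mu_k(\mathcal E)\;\le\;(M+1)^{KT}e^{C\sqrt{M\ln M}}\sup_{s,W}s^dW(\mathcal E).$$

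*Proof:* Sum (5) over $\mathcal E$, and sum (6) over the at most $(M+1)^{KT}$ values of $\mathbf V$ in $\mathcal E$. ∎

To state the main result, we define

$$G_{k,l}(\mathbf w)=2\sqrt{w_kw_l}+\sum_{i\ne k,l}w_i,\qquad Z(s)=\max_{k\ne l}\ \max_{\mathbf w\in\mathcal T_s(\mathbf p_k)}G_{k,l}(\mathbf w).$$

**Theorem 1.** *For every $\tau\in(0,1]$,*

$$\lim_{M\to\infty}-\frac1M\ln P_e^*\big(M,\lceil\tau M\rceil\big)=E(\tau):=\inf_{0<s<1}\Big\{\tau\ln\frac1s-\ln Z(s)\Big\}. \tag{7}$$

*Proof:* We use Chernoff's theorem [3] in the following form. If $\xi_1,\xi_2,\dots$ are independent copies of a real random variable $\xi$ with finitely many values, then $\Pr(\xi_1+\dots+\xi_n\ge0)^{1/n}$ is at most $\inf_{\theta\ge1}\mathbb E\theta^{\xi}$ and converges to this value.

Fix $k\ne l$, and put

$$\varphi_{k,l}(\mathbf w,\theta)=\frac{w_k}{\theta}+w_l\theta+\sum_{i\ne k,l}w_i,\qquad \Phi(\mathbf w)=\inf_{\theta\ge1}\varphi_{k,l}(\mathbf w,\theta). \tag{8}$$

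We normalize $\mathbf w$ and apply Chernoff's theorem to $\xi=\mathbf 1(Y=l)-\mathbf 1(Y=k)$. It shows that $W(V_l\ge V_k)^{1/M}$ is at most $\Phi(\mathbf w)$ and converges to $\Phi(\mathbf w)$.

We use the inequality in the upper bound of Corollary 1. We use the limit, for each fixed $(s,\mathbf w)$, in the lower bound. Since $s^{\tau M+1}\le s^d\le s^{\tau M}$, this gives

$$\lim_{M\to\infty}Q_{k,l}^{1/M}=\sup_{0<s<1}\ \sup_{\mathbf w\in\mathcal T_s(\mathbf p_k)}s^\tau\,\Phi(\mathbf w). \tag{9}$$

It remains to replace $\Phi$ by $G_{k,l}$. We always have $\Phi\ge G_{k,l}$, with equality when $w_k\ge w_l$. Suppose that $w_k<w_l$, so that $\Phi(\mathbf w)=\sum_iw_i$, and let $\mathbf a$ generate $\mathbf w$ in (4). Since $p_{k|k}>p_{l|k}$, there is an $x\in(0,1)$ for which $x\mathbf a$ generates a tilt $\mathbf w'$ with $w'_k=w'_l$. Then

$$G_{k,l}(\mathbf w')=\sum_iw_i'\overset{(a)}{\ge}(1-x)+x\sum_iw_i\overset{(b)}{\ge}\Phi(\mathbf w),$$

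where $(a)$ uses the concavity of $h_s$ and $(b)$ uses $\sum_iw_i\le1$. Thus, $\Phi$ and $G_{k,l}$ have the same supremum over $\mathcal T_s(\mathbf p_k)$. The theorem follows from (2) and (9). ∎

By concavity, the classes other than $k$ and $l$ can share one value of $a_i$, which the constraint in (4) then determines. For each pair $(k,l)$, formula (7) is therefore an optimization over the three real variables $s,a_k,a_l$, whatever the number of classes.

### B. The Critical Amount Of Independence

By (7), $E$ is concave and non-decreasing. Let $\tau_c$ be the smallest $\tau$ with $E(\tau)=E(1)$. Independence beyond $\tau_c$ does not improve the exponent. Below $\tau_c$, the worst-case error rate is exponentially larger than that of mutually independent voters.

**Theorem 2.** *Let $(k^*,l^*)$ attain the minimum in (1), and put $p=p_{k^*|k^*}$ and $q=p_{l^*|k^*}$. Then $E(1)=-\ln(1-\Delta)$ and*

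$$\tau_c=\sup_{0<s<1}\frac{\ln\big(Z(s)/(1-\Delta)\big)}{\ln(1/s)}. \tag{10}$$

*Moreover, the following statements hold.*

1. *We have $\tau_c\le2\Delta/(1-\Delta)$, and $E(\tau)\ge\frac\tau2\ln\frac{2e\Delta}\tau$ for $\tau\le2\Delta$. In particular, $E(\tau)\ge\Delta$ for $\tau\ge2\Delta$.*
2. *If $p\le(3+2\sqrt2)q$, then $\tau_c\ge\Delta$.*
3. *If $K=2$ and $p_{1|1}=p_{2|2}$, then*

$$\tau_c=\begin{cases}(\sqrt p-\sqrt q)^2,& p\le(3+2\sqrt2)q,\\[4pt] 1-\dfrac1{2(p-q)},& p>(3+2\sqrt2)q.\end{cases} \tag{11}$$

*Proof:* See Appendix C. ∎

The quantity $\Delta$, which is an error exponent in [1], thus also measures the independence that the MVF needs. The exponent of [1] remains valid if every $\lceil2\Delta M\rceil$ voters are independent. For weak voters, this is a small fraction of the system.

### C. Behaviour Of The Error Rate For Small $d$

We next give finite-$M$ bounds that cover pairwise independence. Let

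$$\beta=\frac1{Kp_{\min}}-1>0,\qquad \delta=\min_{k\ne l}\,(p_{k|k}-p_{l|k}).$$

**Theorem 3.** *If $d\le M$ is even and $d<2M\min(\beta,1/\beta)$, then*

$$\frac{K-1}{K}\left(\frac{d}{2e\beta M}\right)^{d/2}\le P_e^*(M,d)\le2(K-1)\left(\frac d{\delta^2M}\right)^{d/2}. \tag{12}$$

*One choice of $\mu_1,\dots,\mu_K$ forces the lower bound on every DFT.*

*Proof:* Let $s^2=d/(2\beta M)$, so that $s<1$ and $s\beta<1$. For each $k$, the numbers $a_i=s\big(1/(Kp_{i|k})-1\big)$ lie in $[-s,s\beta]$ and have mean zero under $\mathbf p_k$. Their tilt satisfies

$$w_i=\frac1{K(1+sa_i)}\ge\frac{e^{-s^2\beta}}K .$$

Lemma 1 gives distributions with $\mu_k(\mathbf y)\ge s^de^{-d/2}K^{-M}$ for all $k$ and $\mathbf y$. At each $\mathbf y$, any decision is wrong for $K-1$ values of $k$. Summing over $\mathbf y$ proves the lower bound.

The upper bound is the moment argument of [6], [7]. The $d$th central moment of $V_l-V_k$ is the same as under mutual independence. Integrating Hoeffding's tail bound $2e^{-x^2/(2M)}$ shows that it is at most $2(2M)^{d/2}(d/2)!\le2(dM)^{d/2}$. Markov's inequality and a union bound over $l$ complete the proof. ∎

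In particular, $P_e^*(M,2)=\Theta(1/M)$, and the decay is subexponential whenever $d=o(M)$. The exponential bounds of [1] therefore fail if their hypothesis is read as pairwise independence.

## IV. The Worst-Case Error Rate Of The Majority Voting Function For Non-Identically Distributed Voters

We now allow $T$ groups with arbitrary positive transition matrices. With $\varphi_{k,l}$ as in (8), define

$$Z_{\mathcal G}(s)=\max_{k\ne l}\ \sup_{\mathbf w^{(t)}\in\mathcal T_s(\mathbf q_k^{(t)}),\ t\in[T]}\ \inf_{\theta\ge1}\ \prod_{t=1}^T\varphi_{k,l}(\mathbf w^{(t)},\theta)^{r_t}.$$

**Theorem 4.** *For every $\tau\in(0,1]$,*

$$\lim_{M\to\infty}-\frac1M\ln P_e^*\big(M,\lceil\tau M\rceil\big)=E_{\mathcal G}(\tau):=\inf_{0<s<1}\Big\{\tau\ln\frac1s-\ln Z_{\mathcal G}(s)\Big\}.$$

*Proof:* Let $N$ be the least common denominator of the $r_t$. Split the voters into $M/N$ blocks, each containing $r_tN$ members of $\mathcal G_t$ for every $t$. Under the normalized measure $W$, the blocks make independent and identically distributed contributions to $V_l-V_k$. By Chernoff's theorem, $W(V_l\ge V_k)^{1/M}$ is at most $\inf_{\theta\ge1}\prod_t\varphi_{k,l}(\mathbf w^{(t)},\theta)^{r_t}$ and converges to it. We now apply Corollary 1 as in the derivation of (9), and then use (2). ∎

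Let $\bar{\mathbf p}_k=\sum_tr_t\mathbf q_k^{(t)}$ be the averaged distribution. The reliability condition in Section IV of [1] is $\bar p_{k|k}>\bar p_{l|k}$ for all $l\ne k$. The next corollary shows that, for a given average, identical voters have the smallest exponent at every level of independence.

**Corollary 2.** *Under this condition, $E_{\mathcal G}(\tau)\ge\bar E(\tau)>0$ for all $\tau\in(0,1]$, where $\bar E$ is the exponent (7) of the averaged matrix.*

*Proof:* Let $\mathbf a^{(t)}$ generate $\mathbf w^{(t)}$, and put $\bar a_i=\sum_tr_tq^{(t)}_{i|k}a_i^{(t)}/\bar p_{i|k}$. Then $\bar{\mathbf a}$ generates a tilt $\bar{\mathbf w}\in\mathcal T_s(\bar{\mathbf p}_k)$. The concavity of $h_s$ gives $\sum_tr_tw_i^{(t)}\le\bar w_i$. By the inequality of arithmetic and geometric means,

$$\prod_t\varphi_{k,l}(\mathbf w^{(t)},\theta)^{r_t}\le\sum_tr_t\,\varphi_{k,l}(\mathbf w^{(t)},\theta)\le\varphi_{k,l}(\bar{\mathbf w},\theta).$$

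Comparison with (9) proves the first inequality. The second follows from Theorem 2. ∎

## V. Comparison With Truth Discovery And Other Decision Fusion Techniques

We next ask whether another DFT can recover what the MVF loses to dependence. Let $T=1$. Let $P_e^{\mathrm{opt}}(M,d)$ be the smallest worst-case error rate over all DFTs, which may be randomized and may use the transition matrix. For probability vectors $\mathbf u$, define

$$I_\tau(\mathbf u\|\mathbf p)=\inf_{0<s<1}\ \inf_{\mathbf w\in\mathcal T_s(\mathbf p)}\Big\{\tau\ln\frac1s+\sum_iu_i\ln\frac{u_i}{w_i}\Big\},$$

$$J(\tau)=\min_{k\ne l}\ \inf_{\mathbf u}\ \max\big\{I_\tau(\mathbf u\|\mathbf p_k),\,I_\tau(\mathbf u\|\mathbf p_l)\big\}.$$

These quantities replace relative entropy and Chernoff information under limited independence.

**Theorem 5.** *For every $\tau\in(0,1]$,*

$$\lim_{M\to\infty}-\frac1M\ln P_e^{\mathrm{opt}}\big(M,\lceil\tau M\rceil\big)=J(\tau).$$

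*The lower bound on the error rate holds even for a DFT that knows $\mu_1,\dots,\mu_K$. In the homogeneous Dawid–Skene model, where $p_{l|k}=\gamma\mathbf 1(l=k)+(1-\gamma)/K$ with $0<\gamma<1$, we have $J(\tau)=E(\tau)$.*

*Proof:* The number of vote vectors with counts $M\mathbf u$ lies between $(M+1)^{-K}e^{MH(\mathbf u)}$ and $e^{MH(\mathbf u)}$, where $H$ is the entropy [16]. Hence, Lemma 2 gives

$$\mu_k(\mathbf V=M\mathbf u)\le e^{-MI_\tau(\mathbf u\|\mathbf p_k)+C\sqrt{M\ln M}}.$$

Consider the DFT that outputs a class $k$ minimizing $I_\tau(\mathbf V/M\,\|\,\mathbf p_k)$. If it errs when $X=k$ and $\mathbf V=M\mathbf u$, then $I_\tau(\mathbf u\|\mathbf p_k)\ge J(\tau)$. Its error rate is thus at most $e^{-MJ(\tau)+o(M)}$.

For the converse, fix $\epsilon>0$. Choose $k\ne l$, a vector $\mathbf u$, and tilts $\mathbf w\in\mathcal T_s(\mathbf p_k)$ and $\mathbf w'\in\mathcal T_{s'}(\mathbf p_l)$ for which both expressions in the definition of $I_\tau$ are below $J(\tau)+\epsilon$. Take $\mu_k$ and $\mu_l$ from Lemma 1, and let the other distributions be products. Choose counts $\mathbf v$ that vanish outside the support of $\mathbf u$ and satisfy $\mathbf v/M\to\mathbf u$. Every DFT then has

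$$P_e\ge\frac1K\sum_{\mathbf y}\min\{\mu_k(\mathbf y),\mu_l(\mathbf y)\}\ge\frac1K\binom M{\mathbf v}\min\{s^d\mathbf w^{\mathbf v},(s')^d(\mathbf w')^{\mathbf v}\}\ge e^{-M(J(\tau)+\epsilon)-o(M)}.$$

Finally, consider the homogeneous model. Let $\mathbf w\in\mathcal T_s(\mathbf p_k)$ have $G=G_{k,l}(\mathbf w)>0$. Exchanging its coordinates $k$ and $l$ gives a tilt $\mathbf w'\in\mathcal T_s(\mathbf p_l)$. Put $u_k=u_l=\sqrt{w_kw_l}/G$, and $u_i=w_i/G$ for the other classes. Then

$$\sum_iu_i\ln\frac{u_i}{w_i}=\sum_iu_i\ln\frac{u_i}{w_i'}=-\ln G,$$

so $J(\tau)\le E(\tau)$. The reverse inequality holds because the MVF is a DFT. ∎

A truth discovery algorithm also uses the votes from earlier rounds. Suppose that the rounds are drawn independently from the distributions constructed above. The history is then independent of the current round, so the algorithm acts as a randomized DFT. The lower bounds in Theorems 3 and 5 apply to it for any length of history, even if the past true classes are revealed.

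## VI. Numerical Results

All values in this section are obtained by substitution in our formulas.

### A. Ten Classes

We use the homogeneous model with $K=10$ and $\gamma=0.3$ from [1]. Here $p=0.37$, $q=0.07$, $\Delta\approx0.1181$, and $E(1)\approx0.1257$.

For $M=200$, the bound in [1, Theorem 1] is at most $2(K-1)e^{-M\Delta}<10^{-9}$. Theorem 3 gives pairwise independent voters with the same transition matrix for which every DFT has an error rate above $3.8\times10^{-3}$.

Far more than pairwise independence is needed. Take $s=1/2$, $a_k=-0.24$, $a_l=0.5$, and $a_i=0.0538/0.56$ for the other classes. Then $G_{k,l}>0.9499$, so $E(\tau)\le0.0514+\tau\ln2$. Hence, the exponent $\Delta$ fails for every $\tau\le0.096$. By Theorem 2, it holds for every $\tau\ge0.237$, and $0.118\le\tau_c\le0.268$.

### B. Two Classes

For two symmetric classes, the condition of [6] guarantees the exponent of mutually independent voters once $\tau\ge(p-q)/(2p)$. The table compares this sufficient value with the exact threshold (11).

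| Voter accuracy $p$ | 0.55 | 0.60 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Sufficient $\tau$ from [6] | 0.091 | 0.167 | 0.333 | 0.444 | 0.495 |
| Exact threshold $\tau_c$ | 0.005 | 0.020 | 0.134 | 0.375 | 0.490 |

For weak voters, the exact threshold is quadratic in the margin $p-q$, while the sufficient value is linear in it.

## VII. Conclusion

We determined the worst-case error exponent of multi-class majority voting at every level of independence, for both identically and non-identically distributed voters. The exponent of [1] survives when mutual independence is weakened to $\lceil2\Delta M\rceil$-wise independence. No exponential bound survives under $o(M)$-wise independence, whichever DFT is used. Our exponents are for a fixed number of classes, and we have not determined the subexponential factors. For more than two classes, the critical value $\tau_c$ is given by the variational formula (10), for which we do not have a closed form.

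## Appendix A: Proof Of Lemma 1

For $-1<a<1$, let $\phi_a(z)=(z+a)/(1+az)$, and let $\phi_1\equiv1$. Each $\phi_a$ is analytic in a neighbourhood of the closed unit disc and has modulus one on the unit circle. Moreover, $\phi_a(0)=a$ and $\phi_a(s)=s\,h_s(a)$.

Let $\mathbf a^{(m)}$ generate $\mathbf w^{(m)}$, and write $\psi_{m,i}=\phi_{a_i^{(m)}}$. Let $\pi$ be the product of the distributions $\mathbf p^{(m)}$. Define the Blaschke product

$$B_z(\mathbf y)=\prod_{m=1}^M\psi_{m,y_m}(z).$$

Let $\omega$ be the probability measure on the unit circle with density $(1-s^2)/|z-s|^2$ with respect to normalized arc length. Poisson's formula states that $F(s)=\int F\,\mathrm d\omega$ for every $F$ that is analytic in a neighbourhood of the closed disc. We set

$$\mu(\mathbf y)=\pi(\mathbf y)\Big[s^{d-M}B_s(\mathbf y)+1-\operatorname{Re}\int z^{d-M}B_z(\mathbf y)\,\mathrm d\omega(z)\Big]. \tag{13}$$

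The integrand has modulus one. Therefore,

$$\mu(\mathbf y)\ge\pi(\mathbf y)\,s^{d-M}B_s(\mathbf y)=s^d\prod_mw^{(m)}_{y_m}\ge0,$$

which is (5).

Next, let $f$ be a real function that depends only on the votes in a set $\mathcal S$ of $d$ voters. Put $A_m(z)=\sum_ip_i^{(m)}\psi_{m,i}(z)$. Since $\pi$ is a product distribution,

$$F(z):=z^{d-M}\,\mathbb E_\pi[fB_z]=\mathbb E_\pi\Big[f\prod_{m\in\mathcal S}\psi_{m,Y_m}(z)\Big]\prod_{m\notin\mathcal S}\frac{A_m(z)}z .$$

By (4), $A_m(0)=\sum_ip_i^{(m)}a_i^{(m)}=0$. The singularity of $F$ at the origin is thus removable, and Poisson's formula applies. Since $F(s)$ is real, (13) gives

$$\sum_{\mathbf y}\mu(\mathbf y)f(\mathbf y)=F(s)+\mathbb E_\pi f-\operatorname{Re}\int F\,\mathrm d\omega=\mathbb E_\pi f .$$

Taking $f=1$ shows that $\mu$ is a probability distribution. Taking general $f$ shows that it agrees with $\pi$ on every set of $d$ voters. ∎

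## Appendix B: Proof Of Lemma 2

We bound $\mu_k(\mathbf V=\mathbf v)$ with a non-negative test function assembled from blocks of voters. A *density of degree $j$* is a non-negative function of the votes that has mean one under the product distribution and is a sum of functions each depending on at most $j$ votes.

Consider a block of $n$ independent voters with a common positive distribution $\mathbf p$. For a count vector $\mathbf b$ with sum $n$ and an integer $0\le j\le2n$, define

$$R(\mathbf b,j)=\max_f\ \mathbb E\big[f\cdot\mathbf 1(\text{the block has counts }\mathbf b)\big],$$

where the maximum is over the compact set of densities of degree $j$ on the block. We have $0<R(\mathbf b,j)\le1$. The following lemma relates these numbers to tilts.

**Lemma 3.** *Let $0<s<1$, and let $\boldsymbol\rho$ be a positive vector with $s^jR(\mathbf b,j)\boldsymbol\rho^{\mathbf b}\le1$ for all $\mathbf b$ and $j$. Then there is a tilt $\mathbf w\in\mathcal T_s(\mathbf p)$ such that $p_i\rho_i\le(n+1)^{K/n}w_i$ for all $i$.*

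*Proof:* There are at most $(n+1)^{K-1}$ count vectors. Hence, every density $f$ of degree $j\le2n$ satisfies

$$s^j\,\mathbb E\Big[f\prod_{m=1}^n\rho_{Y_m}\Big]\le(n+1)^{K-1}. \tag{14}$$

Let $\Lambda_0=s\max_i\rho_i$. For $\Lambda\ge\Lambda_0$, define $a_i(\Lambda)\in(-s,1]$ by $\rho_i=\Lambda h_s(a_i(\Lambda))$. The mean $\sum_ip_ia_i(\Lambda)$ is continuous in $\Lambda$ and tends to $-s$ as $\Lambda\to\infty$. We distinguish two cases.

*Case 1: the mean at $\Lambda_0$ is at most zero.* Increase the coordinates $a_i(\Lambda_0)$ towards $1$ until their mean is zero. The resulting tilt satisfies $p_i\rho_i\le\Lambda_0w_i$. Let $f$ be the normalized indicator of the event that all $n$ voters choose a fixed class with the largest $\rho_i$. This density has degree $n$, and (14) gives $\Lambda_0^n\le(n+1)^{K-1}$, as required.

*Case 2: the mean at $\Lambda_0$ is positive.* Choose $\Lambda$ for which the mean is zero, and put $\mathbf a=\mathbf a(\Lambda)$. The resulting tilt satisfies $p_i\rho_i=\Lambda w_i$, so it suffices to show that $\Lambda^n\le(n+1)^K$.

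Let $\sigma^2=\sum_ip_ia_i^2$. If $\sigma=0$, then every $\rho_i$ equals $\Lambda$, and (14) with $f=1$ and $j=0$ suffices. Otherwise, let $g_j$ be the $j$th elementary symmetric polynomial in $a_{Y_1},\dots,a_{Y_n}$. Then $\mathbb Eg_j^2=\binom nj\sigma^{2j}$, and $f_j=g_j^2/\mathbb Eg_j^2$ is a density of degree $2j$. The Cauchy–Schwarz inequality gives, pointwise,

$$\prod_{m=1}^n(1+sa_{Y_m})^2=\Big(\sum_{j=0}^ns^jg_j\Big)^2\le(1+\sigma^2)^n\sum_{j=0}^ns^{2j}f_j . \tag{15}$$

On the other hand, since $\mathbf a$ has mean zero,

$$\sum_ip_i\rho_i(1+sa_i)^2=\Lambda\sum_ip_i(1+a_i/s)(1+sa_i)=\Lambda(1+\sigma^2).$$

We multiply (15) by $\prod_m\rho_{Y_m}$, take expectations, and cancel $(1+\sigma^2)^n$. Together with (14), this yields

$$\Lambda^n\le\sum_{j=0}^ns^{2j}\,\mathbb E\Big[f_j\prod_m\rho_{Y_m}\Big]\le(n+1)^K .$$

This proves Lemma 3. ∎

We now prove Lemma 2. Let $\pi$ be the product distribution of the votes given $X=k$. Let $R_t$ be the function $R$ for $\mathbf p=\mathbf q_k^{(t)}$, with block length $n=\lceil\sqrt{M\ln M}\rceil$. Write $S=\sup_{s,W}s^dW(\mathbf V=\mathbf v)$.

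*Choosing the blocks.* Consider the following linear program in the variables $x_{t,\mathbf b,j}\ge0$:

$$L=\max\sum_{t,\mathbf b,j}x_{t,\mathbf b,j}\ln R_t(\mathbf b,j)\quad\text{subject to}\quad\sum_{\mathbf b,j}x_{t,\mathbf b,j}\,\mathbf b=\mathbf v^{(t)}\ \ (t\in[T]),\qquad\sum_{t,\mathbf b,j}x_{t,\mathbf b,j}\,j\le d .$$

The program is feasible, as we can use unanimous count vectors with $j=0$, and its feasible set is bounded. Denote the optimal dual multipliers by $-\ln\rho_i^{(t)}$ and $-\ln s_0$, where $0<s_0\le1$. Strong duality gives

$$s_0^{\,j}R_t(\mathbf b,j)(\boldsymbol\rho^{(t)})^{\mathbf b}\le1\ \text{ for all }t,\mathbf b,j,\qquad e^{-L}=s_0^{\,d}\prod_t(\boldsymbol\rho^{(t)})^{\mathbf v^{(t)}}.$$

The inequalities remain true when $s_0$ is replaced by any $s\in(0,s_0)$. Applying Lemma 3 to each group with this $s$, we obtain a measure $W$ such that

$$\pi(\mathbf V=\mathbf v)\,e^{-L}\le(n+1)^{KM/n}s_0^{\,d}\,W(\mathbf V=\mathbf v)\le(n+1)^{KM/n}(s_0/s)^dS .$$

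Letting $s$ increase to $s_0$ gives

$$\pi(\mathbf V=\mathbf v)\,e^{-L}\le(n+1)^{KM/n}S. \tag{16}$$

*Assembling the test function.* Take a basic optimal solution $x$, which has at most $KT+1$ non-zero entries. For each $(t,\mathbf b,j)$, select $\lfloor x_{t,\mathbf b,j}\rfloor$ blocks of $n$ voters from $\mathcal G_t$, with all blocks disjoint. Place on each block a density that attains $R_t(\mathbf b,j)$. The product $f$ of these densities is a density of degree $d$.

At most $(KT+1)n$ voters are left over. In each group, $\mathbf v^{(t)}-\sum_{\mathbf b,j}\lfloor x_{t,\mathbf b,j}\rfloor\mathbf b$ is a non-negative integer vector whose sum is the number of leftover voters in that group. Some assignment of their votes therefore completes the counts to $\mathbf v$. Since $R_t\le1$, we get

$$\mathbb E_\pi[f\,\mathbf 1(\mathbf V=\mathbf v)]\ge p_{\min}^{(KT+1)n}\prod_{t,\mathbf b,j}R_t(\mathbf b,j)^{\lfloor x_{t,\mathbf b,j}\rfloor}\ge p_{\min}^{(KT+1)n}e^L. \tag{17}$$

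Now average $f$ over all permutations of the voters within each group. The average $\bar f$ is a density of degree $d$, satisfies (17), and is constant on $\{\mathbf V=\mathbf v\}$. Hence,

$$1\overset{(a)}{=}\mathbb E_{\mu_k}\bar f\overset{(b)}{\ge}\mu_k(\mathbf V=\mathbf v)\,\frac{p_{\min}^{(KT+1)n}e^L}{\pi(\mathbf V=\mathbf v)},$$

where $(a)$ uses $d$-wise independence, and $(b)$ uses $\bar f\ge0$ and (17). Combining this with (16) gives

$$\mu_k(\mathbf V=\mathbf v)\le(n+1)^{KM/n}\,p_{\min}^{-(KT+1)n}\,S .$$

For our choice of $n$, the factor in front of $S$ is at most $e^{C\sqrt{M\ln M}}$. ∎

## Appendix C: Proof Of Theorem 2

The tilt $\mathbf w=\mathbf p_{k^*}$ gives $Z(s)\ge1-\Delta$, and the bound $h_s\le1/s$ gives $sZ(s)\le1-\Delta$. Hence, $E(1)=-\ln(1-\Delta)$. By (7), $E(\tau)\ge E(1)$ holds if and only if $s^\tau Z(s)\le1-\Delta$ for all $s$. This proves (10). Below, we write $\lambda=\ln(1/s)$.

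For a pair $k\ne l$, let $\eta=(p_{k|k}/p_{l|k})^{1/4}$. Put $c_k=1/\eta$, $c_l=\eta$, and $c_i=1$ otherwise. We regard vectors as random variables under $\mathbf p_k$. Then $\mathbb Ec^2=1-(\sqrt{p_{k|k}}-\sqrt{p_{l|k}})^2\le1-\Delta$.

*Part 1.* Let $\mathbf a$ generate $\mathbf w\in\mathcal T_s(\mathbf p_k)$. For every real vector $\mathbf b$, the second expression in (3) gives

$$\sum_iw_ib_i^2=\frac{\mathbb Eb^2}{s^2}-\frac{1-s^2}{s^2}\,\mathbb E\frac{b^2}{1+sa}\le(\mathbb Eb)^2+\frac{\operatorname{Var}b}{s^2}.$$

Here we used $\mathbb E[b^2/(1+sa)]\ge(\mathbb Eb)^2$, which follows from the Cauchy–Schwarz inequality and $\mathbb E(1+sa)=1$.

Take $b_i=1-s^2+s^2c_i$. Then $b_kb_l\ge1$, and $b_i=1$ for the other classes. Therefore,

$$G_{k,l}(\mathbf w)\le\sum_iw_ib_i^2\le(1-s^2+s^2\mathbb Ec)^2+s^2\operatorname{Var}c\le1-s^2+s^2\,\mathbb Ec^2,$$

where the last step uses the convexity of the square. Thus, $Z(s)\le1-s^2\Delta$. It follows that

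$$\ln\frac{Z(s)}{1-\Delta}\le\frac{(1-s^2)\Delta}{1-\Delta}\le\frac{2\Delta}{1-\Delta}\,\lambda ,$$

which bounds $\tau_c$. It also follows that $E(\tau)\ge\inf_{s>0}\{\tau\ln(1/s)+s^2\Delta\}$. This infimum is attained at $s^2=\tau/(2\Delta)$ and equals $\frac\tau2\ln\frac{2e\Delta}\tau$.

*Part 2.* Take $(k,l)=(k^*,l^*)$, and let $u_i=p_{i|k}c_i^2/(1-\Delta)$. For $-s<a\le1$,

$$\ln h_s(a)=\int_{-\lambda}^{\lambda}\Big(1-\frac1{1+ae^x}\Big)\mathrm dx. \tag{18}$$

Any $\mathbf a\in(-1,1]^K$ with mean zero is admissible in (4) when $s$ is close to $1$. By (18), $h_s(a_i)=1+2\lambda a_i/(1+a_i)+o(\lambda)$ as $\lambda\to0$. Substituting this in $G_{k,l}$ and using (10), we obtain

$$\tau_c\ge\sum_iu_i\frac{2a_i}{1+a_i}. \tag{19}$$

We choose $a_i=c_i/\mathbb Ec-1$. Let $r=1-p-q$. Then

$$\mathbb Ec=(p+q)\frac{\eta^3+\eta}{\eta^4+1}+r\ge\frac{\eta^3+\eta}{\eta^4+1}\ge\frac\eta2 .$$

The last inequality is equivalent to $\eta^2\le1+\sqrt2$, which is our hypothesis. Hence, $a_i\le1$ for all $i$, and (19) gives $\tau_c\ge2\big(1-(\mathbb Ec)^2/(1-\Delta)\big)$. By the Cauchy–Schwarz inequality,

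$$(\mathbb Ec)^2=\big((\sqrt p+\sqrt q)(pq)^{1/4}+r\big)^2\le\Big(\frac{(\sqrt p+\sqrt q)^2}2+r\Big)\big(2\sqrt{pq}+r\big)=\Big(1-\frac\Delta2\Big)(1-\Delta).$$

Thus, $\tau_c\ge\Delta$.

*Part 3.* By symmetry, we may take $k=1$, so that $\mathbf p_1=(p,q)$. By (10), $\tau_c$ is the supremum of $\lambda^{-1}\sum_i\frac12\ln h_s(a_i)$ over all $s$ and admissible $\mathbf a$. We may assume that $a_1,a_2>-s$, since otherwise $G_{1,2}=0$.

For any probability vector $\mathbf u$ and $|x|\le\lambda$, the Cauchy–Schwarz inequality and $\mathbb E(1+ae^x)=1$ give $\sum_iu_i/(1+a_ie^x)\ge(\sqrt{u_1p}+\sqrt{u_2q})^2$. By (18),

$$\frac1\lambda\sum_iu_i\ln h_s(a_i)\le2\Big(1-\big(\sqrt{u_1p}+\sqrt{u_2q}\big)^2\Big). \tag{20}$$

Taking $\mathbf u=(\frac12,\frac12)$ yields $\tau_c\le\Delta$. With Part 2, this proves the first case of (11).

In the second case, $g=p-q>1/\sqrt2$, so $\kappa=1/(2g^2)<1$. We write

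$$\big(\tfrac12,\tfrac12\big)=\kappa\,(g^2,\,4pq)+(1-\kappa)\,(0,1).$$

For $\mathbf u=(g^2,4pq)$, the right-hand side of (20) equals $2q$. For $\mathbf u=(0,1)$, we use $\ln h_s\le\lambda$ instead. Hence,

$$\tau_c\le2q\kappa+1-\kappa=1-\frac1{2g}.$$

Finally, (19) with $\mathbf a=(-q/p,\,1)$ gives $\tau_c\ge\frac12-\frac qg=1-\frac1{2g}$. ∎
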